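# Asymptotic Cost of Label Switching in Distribution-Based Estimation for Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known $1/n$ error rates for the latent labels of a mixture let the estimate decide which numbering of the true clusters is correct. We ask what is lost when the numbering rule is fixed beforehand, and which rule loses least. For $K$ Gaussian clusters with uniformly distributed centers in $[0,1]^M$, $M\ge2$, the loss is asymptotically an explicit multiple of the boundary area of a fundamental domain of the symmetric group. We determine the least area up to absolute constants. It has order $K\sqrt{\ln K}$ for $M=2$, $\sqrt{KM}\,K^{1/M}$ for $3\le M\le\ln K$, and $\sqrt{K\ln K}$ in higher dimensions. For fixed $M$, every rule that sorts the clusters by a score is worse by a power of $K$. Moreover, under every rule, the average error of the maximum likelihood method is at least of order $1/\sqrt n$.

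## 1 Introduction

A mixture model describes observable data together with latent cluster labels. Yamazaki (2014) measured the accuracy of label estimation by a Kullback–Leibler divergence. He obtained errors of order $1/n$, with a trace as the coefficient for the maximum likelihood method and a smaller log-determinant for the Bayes method. Later studies treated single labels and redundant models (Yamazaki, 2014b, 2016).

The observable data cannot distinguish a parameter from its relabelings. The $1/n$ formulas avoid this difficulty by numbering the true clusters to match the estimate. That is impossible when "cluster 3" must have a meaning of its own, for example when two independent analyses must agree on it. One then needs a convention that numbers every configuration of clusters in advance.

The usual convention sorts the clusters by one parameter (Richardson and Green, 1997). Its drawbacks are well documented and have motivated relabeling algorithms (Stephens, 2000; Jasra et al., 2005). It is also known that no convention is continuous in two or more dimensions (Dym et al., 2024). To our knowledge, neither the resulting estimation error nor its minimum over conventions has been determined.

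This paper makes three contributions:

1. We isolate the part of the error that depends on the convention and derive its exact asymptotic form, which is proportional to an area.
2. We find the order of the least area for all $K\ge2$ and $M\ge2$, and show that sorting cannot attain it.
3. We show that fixing the names changes the average convergence rate of the maximum likelihood method and of every single-label estimator.

The closest geometric work concerns fundamental domains of least area, studied on three-manifolds by Choe (1989). For $\mathbb Z^d$ acting on $\mathbb R^d$, Kindler et al. (2008) found the order $\sqrt d$, and Alon and Klartag (2009) gave another proof. Braverman and Minzer (2021) treated the same lattice with a permutation-symmetric tile. We borrow the random covering method of Kindler et al. and Alon and Klartag. In our problem the permutations themselves produce the tiling. There are no translations with which to move a tile around, and the relevant length scale varies from one cluster to another.

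Section 2 introduces conventions, and Section 3 defines the errors. Section 4 states the main results. Sections 5 and 6 contain a discussion and conclusions. All proofs are given in the appendix.

## 2 Naming of Clusters

Let $K\ge2$, $M\ge2$ and $d=KM$. For $x\in\mathbb R^M$ and $y\in\{1,\dots,K\}$, the model is
$$p(x,y|w)=\frac1K\,\mathcal N(x\,|\,b_y,s^2\mathrm{Id}),\qquad w=(b_1,\dots,b_K)\in W=[0,1]^d,$$
where $s>0$ is known. The symmetric group $G=S_K$ acts on $W$ by $(\sigma w)_{\sigma(k)}=b_k$. This action preserves $p(x|w)$.

**Definition 1 (Convention).** A convention is a Borel set $C\subset W$ that meets almost every orbit exactly once. We write $\ell(u)$ for the permutation such that $\ell(u)u\in C$.

An *ordering constraint* is a convention $\{F(b_1)<\dots<F(b_K)\}$, where $F$ is any Borel score whose ties have measure zero. Sorting by a coordinate, by a norm, or along a space-filling curve is of this form.

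The $K!$ cells $\sigma C$ tile $W$, and the names change when the parameter crosses a wall between cells. Let $\operatorname{Per}$ denote the De Giorgi perimeter in the interior of $W$. For a piecewise smooth set, this is the $(d-1)$-dimensional area of the part of its boundary inside the cube.

**Definition 2 (Wall area).** The wall area of $C$ and the least wall area are
$$A(C)=\frac12\sum_{\sigma\in G}\operatorname{Per}(\sigma C),\qquad A(K,M)=\inf_C A(C).$$

For example, sorting by the first coordinate gives $\binom K2$ flat walls of area $\sqrt2$ each. Hence $A(C)=K(K-1)/\sqrt2$ for this convention.

## 3 Formal Definitions of the Error Functions

Let $(X^n,Y^n)$ consist of $n$ independent pairs from $p(x,y|w)$. A method is any conditional distribution $\hat p(Y^n|X^n)$. The errors of Types I and II in Yamazaki (2014) are
$$D(n;w)=\frac1nE_w\ln\frac{p(Y^n|X^n,w)}{\hat p(Y^n|X^n)},\qquad
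D_{y|X^n}(n;w)=\frac1n\sum_{i=1}^nE_w\ln\frac{p(y_i|x_i,w)}{\hat p(y_i|X^n)}.$$
Type III is the corresponding error for the label of one new observation.

We draw the $K$ centers independently and uniformly from $[0,1]^M$ and number them by $C$. Thus $w$ is uniform on $C$. A bar denotes the average over this $w$.

The average $\bar D(n)$ is minimized by the Bayes method with the uniform prior on $C$. Its value is given by the conditional mutual information:
$$n\bar D^{\rm Bayes}(n)=I(w;Y^n|X^n).$$
Let $\Pi$ be the partition of $\{1,\dots,n\}$ induced by $Y^n$. The chain rule gives
$$n\bar D^{\rm Bayes}(n)=I(w;\Pi|X^n)+I(w;Y^n|X^n,\Pi).\tag{1}$$
The first term is the error in grouping the data. It involves only the unordered set of centers, so it does not depend on $C$.

**Definition 3 (Naming error).** The naming error is $N_n(C)=I(w;Y^n|X^n,\Pi)$.

## 4 Asymptotic Analysis of the Naming Error

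### 4.1 Asymptotic Form

Let $\Phi$ be the standard normal distribution function, and put
$$\eta(p)=-p\ln p,\qquad \kappa=2\int_{-\infty}^\infty\eta(\Phi(r))\,dr,\qquad t_n=s\sqrt{K/n}.$$
The complete-data Fisher information is $I_{XY}=\mathrm{Id}/(Ks^2)$, so $t_n$ is the corresponding standard error.

**Theorem 4 (The asymptotic naming error).** *Fix $K$ and $M$. Let $s$ be fixed, or let $s=n^{-\gamma}$ with $\gamma>0$. For every convention $C$,*
$$\lim_{n\to\infty}\frac{N_n(C)}{t_n}=\kappa A(C),$$
*including the case $A(C)=\infty$. The infimum defining $A(K,M)$ is attained, and*
$$\inf_CN_n(C)=\kappa A(K,M)\,t_n+o(t_n).$$

In particular, letting the convention depend on $n$ does not improve the leading term.

### 4.2 The Best Convention

We write $\asymp$ when the ratio of the two sides lies between two positive absolute constants.

**Theorem 5 (The least wall area).** *For all $K\ge2$,*
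$$A(K,M)\asymp\begin{cases}K\sqrt{\ln K},&M=2,\\[2pt] \sqrt{KM}\;K^{1/M},&3\le M\le\ln K,\\[2pt] \sqrt{K\ln K},&M\ge\max\{3,\ln K\}.\end{cases}$$

Additional dimensions make naming easier until there are about $\ln K$ of them. The logarithm in the planar case comes from unusually close pairs of centers, which contribute equally at each of about $\ln K$ scales.

The proof of the upper bound places a random reference point near each center, within half the distance to its nearest neighbor. The whole list of reference points is selected jointly, and each center takes the number of its reference point. Scoring the centers separately cannot achieve the same order.

**Theorem 6 (The area of ordering constraints).** *There is $c_M>0$, depending only on $M$, such that every ordering constraint satisfies*
$$A(C)\ge c_MK^{1+1/M}.$$

Table 1 combines these results.

**Table 1.** Order in $K$ of the coefficient of $s/\sqrt n$ in the naming error, for fixed $M$.

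| Convention | $M=2$ | $M\ge3$ |
|---|---|---|
| Sorting by a coordinate | $K^{5/2}$ | $K^{5/2}$ |
| Any ordering constraint | at least $K^2$ | at least $K^{3/2+1/M}$ |
| Best convention | $K^{3/2}\sqrt{\ln K}$ | $K^{1+1/M}$ |

## 5 Discussion

### 5.1 Relation to the Total Error

For fixed $s$, the naming error is a vanishing correction in (1). When the clusters are well separated, it is the dominant term.

**Corollary 7.** *Let $s=n^{-\gamma}$ with $\gamma>1/(2M-2)$. Then*
$$\inf_C\ \min_{\hat p}\ \bar D(n)=(1+o(1))\,\frac{\kappa\, s\sqrt K\,A(K,M)}{n^{3/2}}.$$

In this regime, the least-area problem determines the best possible Type-I error.

### 5.2 Comparison between the Two Methods

A method has *product form* if $\hat p(Y^n|X^n)=\prod_i\hat p(y_i|X^n)$. The maximum likelihood method has this form, however its estimate is relabeled. So does the mean-field variational Bayes method.

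**Theorem 8 (Loss of the $1/n$ rate).** *Fix $K$, $M$ and $s$. There is $c>0$ such that, for all sufficiently large $n$, every convention and every method satisfy*
$$\bar D_{y|X^n}(n)\ge c/\sqrt n.$$
*The same bound holds for Type III, and for Type I when the method has product form. In contrast, $\bar D^{\rm Bayes}(n)=O(\ln n/n)$ uniformly over conventions.*

When the names are fitted afterwards, the advantage of the Bayes method is a constant factor. When they are fixed in advance, the ratio of the average errors is at least of order $\sqrt n/\ln n$. This does not contradict the pointwise formulas. The lower bound comes from parameters within $O(n^{-1/2})$ of a wall.

## 6 Conclusions

We identified the average cost of label switching with the area of a fundamental domain and determined the order of its minimum in both $K$ and $M$. The results concern spherical Gaussian clusters with known equal weights and uniform centers. We have not determined the exact value of $A(K,M)$ or an upper bound matching the rate $1/\sqrt n$ in Theorem 8. We also make no claim that our convention can be computed efficiently.

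## Appendix

We use the following standard facts on sets of finite perimeter (Ambrosio et al., 2000; Maggi, 2012): compactness and lower semicontinuity in $BV$, the relative isoperimetric inequality in balls, the coarea formula, and the structure theorems of De Giorgi and Federer. The structure theorems imply that
$$A(C)\le\mathcal H^{d-1}(\Sigma)\quad\text{if $\ell$ is locally constant outside a closed set $\Sigma$.}\tag{2}$$
Indeed, the essential boundaries of the cells lie in $\Sigma$, and at most two cells can have density $1/2$ at a point.

Given a convention $C$, extend it to a periodic set $\tilde C\subset\mathbb R^d$ by repeated reflection in the faces of $W$. This creates no perimeter on the faces. With $\xi$ standard normal in $\mathbb R^d$, define
$$f_t(v)=P(v+t\xi\in\tilde C).$$
This function is smooth. As $t\to0$, it converges to $1_C$ almost everywhere on $W$. Moreover,
$$\sum_\sigma f_t(\sigma v)=1,\qquad\int_W|\nabla f_t|\le\operatorname{Per}(C).\tag{3}$$
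Finally, let $U=\Phi'\circ\Phi^{-1}$, with $U(0)=U(1)=0$.

### Proof of Theorem 4

In this proof, constants may depend on $K$, $M$, and the fixed $s$ or $\gamma$. For $u$ uniform on $W$, define the conditional entropy
$$h_C(t)=H(\ell(u)\,|\,u+t\xi)=K!\;E\,\eta\big(P(u\in C\,|\,u+t\xi)\big).$$
We first find its behavior as $t\to0$. Related descriptions of perimeter through heat flow appear in Ledoux (1994) and Miranda et al. (2007).

**Step 1: upper bound.** Suppose that $A(C)<\infty$. Fold $u+t\xi$ back into $W$ by reflection, and call the result $v$. The transition kernel from $u$ to $v$ is symmetric. Hence $v$ is uniform and $P(u\in C|v)=f_t(v)$. Folding discards information, so
$$h_C(t)\le K!\int_W\eta(f_t).$$

Let $\mu$ be the perimeter measure of $\tilde C$, and put
$$R_t(v)=t^{1-d}\int e^{-|v-z|/t}\,d\mu(z).$$
We claim that
$$\eta(f_t)\le c_dR_t.\tag{4}$$
By translation and scaling, it suffices to treat $v=0$ and $t=1$ for an arbitrary set of locally finite perimeter. Let $B_j$ be the ball of radius $j$, and let $\alpha=(d-1)/d$. Let $S$ be whichever of the set and its complement fills at most half of $B_1$. Since $|B_j\setminus S|\ge|B_j|/(2j^d)$, the relative isoperimetric inequality gives
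$$|S\cap B_j|^\alpha\le\big(2j^d\min\{|S\cap B_j|,|B_j\setminus S|\}\big)^\alpha\le cj^d\mu(B_j).$$
Therefore,
$$P(\xi\in S)^\alpha\le c\sum_{j\ge1}j^de^{-\alpha(j-1)^2/2}\mu(B_j)\le c'\int e^{-|z|}d\mu(z).$$
Since $\eta(p)\le c\min\{p,1-p\}^\alpha$, this proves (4).

On the torus $\mathbb T=(\mathbb R/2\mathbb Z)^d$, Fubini's theorem gives
$$\frac1t\int_{\mathbb T}\eta(f_t)=\int_{\mathbb T}d\mu(z)\int_{\mathbb R^d}e^{-|\zeta|}\,\frac{\eta(f_t(z+t\zeta))}{R_t(z+t\zeta)}\,d\zeta.$$
At $\mu$-almost every $z$, the blow-ups of $\tilde C$ converge to a half-space with inner normal $\nu$, and their perimeter measures converge to area on $\nu^\perp$. Consequently,
$$f_t(z+t\zeta)\to\Phi(\zeta\cdot\nu),\qquad
\liminf_{t\to0} R_t(z+t\zeta)\ge\int_{\nu^\perp}e^{-|\zeta-y|}dy.$$
By (4), we may apply the reverse Fatou lemma. Integrating $e^{-|\zeta|}$ along $\nu^\perp$ cancels the limiting denominator and leaves $\int\eta(\Phi(r))dr=\kappa/2$. Since $\mathbb T$ consists of $2^d$ reflected copies of $W$,
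$$\limsup_{t\to0}h_C(t)/t\le\kappa A(C).\tag{5}$$

**Step 2: lower bound.** We combine the gradient bound of Bakry and Ledoux (1996) with the Modica–Mortola argument (Modica, 1987). For a unit vector $e$,
$$\partial_ef_t(v)=t^{-1}E\big[(\xi\cdot e)\,1_{\tilde C}(v+t\xi)\big].$$
Among events of a given probability, a half-space maximizes this expectation. Thus $|\nabla f_t|\le U(f_t)/t$. The function $\Psi(p)=\int_0^p\eta/U$ is continuous and strictly increasing, with
$$\Psi(1)=\kappa/2,\qquad|\nabla\Psi(f_t)|\le\eta(f_t)/t.$$

Let $W'$ be an open cube whose closure lies in the interior of $W$. For $v\in W'$, the density of $u+t\xi$ is $1-O(e^{-c/t^2})$, and
$$P(u\in C\,|\,u+t\xi=v)=f_t(v)+O(e^{-c/t^2}).$$
Since $\eta$ is Hölder continuous, we obtain, uniformly in $C$,
$$\frac{h_C(t)}{K!\,t}+o(1)\ge\frac1t\int_{W'}\eta(f_t)\ge\int_{W'}|\nabla\Psi(f_t)|.\tag{6}$$

Take $t_j\to0$ and conventions $C_j$ such that $h_{C_j}(t_j)/t_j$ has a finite limit. By (6), $BV$ compactness and a diagonal argument, a subsequence of the corresponding functions $f_{t_j}$ converges almost everywhere. Its limit $f$ satisfies $\eta(f)=0$, again by (6). By (3), $f$ is therefore the indicator of a convention $C_\infty$. Lower semicontinuity and $W'\uparrow W$ give
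$$\kappa A(C_\infty)\le\lim_j h_{C_j}(t_j)/t_j.$$

If $C_j=C$ for all $j$, then $C_\infty=C$ up to a null set. We may instead choose $C_j$ to minimize $h_{C_j}(t_j)$ within $t_j^2$. Together with (5), these two choices prove
$$h_C(t)/t\to\kappa A(C),\qquad\inf_Ch_C(t)/t\to\kappa A(K,M).\tag{7}$$
The second choice also shows that $A(K,M)$ is attained.

**Step 3: reduction of the naming error.** We have
$$N_n(C)=H(Y^n|X^n,\Pi)-H(Y^n|X^n,\Pi,w).\tag{8}$$
Put $L_\sigma=p(X^n,\sigma Y^n|w)/p(X^n,Y^n|w)$. The second entropy is at most
$$E\ln\Big(1+\sum_{\sigma\ne\rm id}L_\sigma\Big)\le\sum_{\sigma\ne\rm id}E\sqrt{L_\sigma}
=\sum_{\sigma\ne\rm id}E\Big(\frac1K\sum_ke^{-|b_k-b_{\sigma(k)}|^2/8s^2}\Big)^n.$$
Let $\delta$ be the smallest distance between centers. Each integrand on the right is at most $\exp(-cn\min\{1,\delta^2/s^2\})$, and $P(\delta<r)=O(r^M)$. The sum is thus $O(t_n^M+e^{-cn})=o(t_n)$, uniformly in $C$.

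For the first entropy, draw an independent uniform $\tau\in G$, and set $u=\tau w$ and $Z^n=\tau Y^n$. Then $u$ is uniform on $W$, the labels $Z^n$ are independent of $u$, and $Y^n=\ell(u)Z^n$. Given $(X^n,Y^n)$, the sequence $Z^n$ is uniform among the labelings with partition $\Pi$. Hence
$$H(Y^n|X^n,\Pi)=H(Y^n|X^n,Z^n).$$

Condition on $Z^n$, and let $n_k$ count its labels equal to $k$. If all $n_k$ are positive, then $Y^n$ and $\ell(u)$ determine each other. The cluster means, distributed as $u_k+s\xi_k/\sqrt{n_k}$, are sufficient for $u$.

Fix $\varepsilon\in(0,1)$. Outside an event of probability $O(e^{-c_\varepsilon n})$, every $s/\sqrt{n_k}$ lies between $(1-\varepsilon)t_n$ and $(1+\varepsilon)t_n$. Adding independent noise increases conditional entropy, and all entropies here are at most $\ln K!$. Thus, uniformly in $C$,
$$h_C((1-\varepsilon)t_n)-o(t_n)\le H(Y^n|X^n,\Pi)\le h_C((1+\varepsilon)t_n)+o(t_n).$$
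Apply (7) and (8), and let $\varepsilon\to0$. **(End of Proof)**

### Proof of Theorem 5: Upper Bounds

Let $\delta_k=\min_{l\ne k}|b_k-b_l|$. Steps 1 and 2 prove that, for independent uniform centers,
$$A(K,M)\le10M\;E\Big(\sum_k\delta_k^{-2}\Big)^{1/2}.\tag{9}$$

**Step 1: reference points.** Let $\psi$ be the density on $\mathbb R^M$ proportional to $(1-|z|^2)_+^M$. Under $\psi$, the variable $|z|^2$ has the $\mathrm{Beta}(M/2,M+1)$ distribution. Therefore,
$$J:=E|\nabla\ln\psi(z)|^2=4M^2E\frac{|z|^2}{(1-|z|^2)^2}=\frac{3M^3}{M-1}\le6M^2.$$
Integration by parts shows that $\nabla\ln\psi(z)$ and $M+z\cdot\nabla\ln\psi(z)$ have mean zero. The latter has variance at most $J$, because $|z|\le1$.

For $u=(b_1,\dots,b_K)$ with distinct centers, put $\rho_k=\delta_k/2$. Define a probability density in $r=(r_1,\dots,r_K)$ by
$$g(u,r)=\prod_k\rho_k^{-M}\psi(z_k),\qquad z_k=\frac{r_k-b_k}{\rho_k}.$$
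If $g(u,r)>0$, then $b_k$ is the unique center nearest to $r_k$. Hence *for each $r$, at most one point of each orbit has $g(\cdot,r)>0$.*

The function $g$ is locally Lipschitz in $u$. For almost every $u$, we have $\nabla_u\ln g=\sum_kV_k$ wherever $g>0$, with
$$V_k=-\rho_k^{-1}\Big\{\iota_k\nabla\ln\psi(z_k)+\big(M+z_k\cdot\nabla\ln\psi(z_k)\big)\nabla_u\rho_k\Big\}.$$
Here $\iota_k$ inserts a vector into the $k$th block of $\mathbb R^d$. Under $g(u,\cdot)$, the vectors $V_k$ are independent and centered. Since $|\nabla_u\rho_k|\le1$, we have $E|V_k|^2\le4J\rho_k^{-2}$. The Cauchy–Schwarz inequality yields
$$\int|\nabla_ug(u,r)|\,dr\le10M\Big(\sum_k\delta_k^{-2}\Big)^{1/2}.\tag{10}$$

**Step 2: random covering.** This step adapts the method of Kindler et al. (2008) and Alon and Klartag (2009). Let $W_\varepsilon=\{u\in W:\min_k\delta_k\ge\varepsilon\}$. Choose a box, of volume $V$, in $\mathbb R^d\times(0,\infty)$ that contains every $(r,a)$ with $0<a<g(u,r)$ for some $u\in W_\varepsilon$. Draw $(r^i,a_i)$, $i\ge1$, independently and uniformly from this box, and set
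$$O_i=\{u\in W_\varepsilon:g(u,r^i)>a_i\}.$$

The $K!$ translates of $O_i$ are disjoint. Every $u\in W_\varepsilon$ therefore lies in their union $GO_i$ with the same probability $\beta=K!/V$. By continuity, each point has a neighborhood that is contained in $O_i$ with positive probability. By compactness, finitely many $O_i$ cover $W_\varepsilon$ almost surely. Thus
$$C_\varepsilon=\bigcup_i\Big(O_i\setminus\bigcup_{j<i}GO_j\Big)$$
meets each orbit in $W_\varepsilon$ exactly once.

Let $\Sigma$ be the closed set on which its naming map is not locally constant. Then
$$\Sigma\subset\bigcup_i\Big(G\{g(\cdot,r^i)=a_i\}\setminus\bigcup_{j<i}GO_j\Big).$$
To see this, take $u$ outside the right side, and let $i$ be its first covering index. For $j<i$, all the inequalities $g(\sigma u,r^j)<a_j$ are strict. They persist near $u$, as does membership in one translate of $O_i$.

Independence and the coarea formula now give
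$$E\,\mathcal H^{d-1}(\Sigma)\le\sum_{i\ge1}(1-\beta)^{i-1}\frac{K!}V\int_{W_\varepsilon}\!\int|\nabla_ug|\,dr\,du=\int_{W_\varepsilon}\!\int|\nabla_ug|\,dr\,du.$$
Fix a realization whose area is at most this bound. On $W\setminus W_\varepsilon$, sort by the first coordinate. The additional walls are of two kinds. Those in the sets $\{|b_k-b_l|=\varepsilon\}$ have area $O(\varepsilon^{M-1})$. The sorting walls outside $W_\varepsilon$ also have area tending to zero, because $M\ge2$. Using (2) and (10), and letting $\varepsilon\to0$, proves (9).

**Step 3: nearest neighbors.** The unit ball in $\mathbb R^M$ has volume at most $(2\pi e/M)^{M/2}$. A union bound gives
$$P(\delta_k^{-2}>y)\le(y_0/y)^{M/2},\qquad y_0=2\pi eK^{2/M}/M.$$

For $M\ge3$, integration gives $E\delta_k^{-2}\le3y_0$. By (9) and Jensen's inequality, $A(K,M)=O(\sqrt{KM}\,K^{1/M})$ with an absolute constant.

For $M=2$, put $T=Ky_0$. The same tail bound gives
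$$E\min\{\delta_k^{-2},T\}\le y_0(1+\ln K),\qquad E[\delta_k^{-1};\,\delta_k^{-2}>T]\le2y_0/\sqrt T.$$
Consequently,
$$E\Big(\sum_k\delta_k^{-2}\Big)^{1/2}\le\sqrt{Ky_0(1+\ln K)}+2\sqrt{Ky_0}=O(K\sqrt{\ln K}).$$

Finally, a convention may ignore some coordinates without changing its area, so $A(K,M)$ is nonincreasing in $M$. Using only $\max\{3,\lceil\ln K\rceil\}$ coordinates proves the third upper bound. **(End of Proof)**

### Proof of Theorem 5: Lower Bounds

Here $c$ denotes positive absolute constants. Fix $C$ with $A(C)<\infty$, and write $f^\sigma(u)=f_t(\sigma u)$. By (3),
$$\sum_\sigma f^\sigma=1,\qquad\int_W\sum_\sigma|\nabla f^\sigma|\le2A(C),\qquad\lim_{t\to0}\int_W\sum_\sigma U(f^\sigma)=0.\tag{11}$$

**Step 1: an inequality on cubes.** Bobkov (1997) proved that
$$U(Ef)\le E\sqrt{U(f)^2+|\nabla f|^2}$$
for smooth $f:\mathbb R^q\to[0,1]$ under the standard normal law, in every dimension $q$. Apply this after composing each coordinate with $a\Phi$. For the uniform law on a cube of side $a$, it gives $U(Ef)\le EU(f)+aE|\nabla f|$.

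We also have $U(p)\ge cp\sqrt{\ln(1/p)}$ for $p\le1/2$. Hence, if a smooth partition of unity $(f^\sigma)$ on the cube has all means at most $1/m$ for an integer $m\ge1$, then
$$c\sqrt{\ln m}\le E\sum_\sigma U(f^\sigma)+a\,E\sum_\sigma|\nabla f^\sigma|.\tag{12}$$

We apply (12) to conditional laws of $u$ that are invariant under a subgroup $\Gamma\subset G$. For such a law, $Ef^{\sigma\tau}=Ef^\sigma$ for all $\tau\in\Gamma$. Since these functions sum to at most one, we may take $m=|\Gamma|$.

**Step 2: one scale.** Divide $[0,1]^M$ into $L^M$ equal cubes $Q$, and condition on the cube containing each center. Let $m_Q$ be the number of centers in $Q$. The conditional law is uniform on a $d$-dimensional cube of side $1/L$, and it is invariant under $\prod_QS_{m_Q}$. Average (12) and let $t\to0$. By (11),
$$A(C)\ge cL\,E\Big(\sum_Q\ln m_Q!\Big)^{1/2}.$$

The choice $L=1$ gives $A(C)\ge c\sqrt{K\ln K}$ in every dimension.

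If $M\le\ln K$, take $L=\lfloor K^{1/M}/2\rfloor\ge K^{1/M}/4$. From $m!\ge(m/e)^m$ and convexity,
$$\sum_Q\ln m_Q!\ge K\ln\frac K{eL^M}\ge K(M\ln2-1)\ge cKM.$$
This gives $A(C)\ge c\sqrt{KM}\,K^{1/M}$.

**Step 3: many scales in the plane.** Let $M=2$ and $\mathcal J=\{j\in\mathbb N:K\le4^j\le K^2\}$, so that $|\mathcal J|\asymp\ln K$. Call a dyadic square of side $a=2^{-j}$ *good* if:

- it contains exactly two centers;
- their midpoint is within $a/8$ of the middle of the square;
- their distance lies in $[a/4,a/2)$.

Let $q_j$ be the number of good squares at level $j$. Let $S_j(u)$ be the set of indices of the centers in them.

The sets $S_j(u)$ are pairwise disjoint. Indeed, two good squares that share a center are nested, so they contain the same pair. The distance of that pair determines the level.

Put $\lambda_j=K^24^{-j}\ge1$. Let $\beta_0>0$ be the probability that two uniform points in a square satisfy the last two conditions. Then
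$$Eq_j=\beta_0\binom K24^{-j}(1-4^{-j})^{K-2}\asymp\lambda_j,\qquad Eq_j(q_j-1)\le\lambda_j^2.$$
Hölder's inequality gives
$$E\sqrt{q_j}\ge\frac{(Eq_j)^{3/2}}{(Eq_j^2)^{1/2}}\ge cK2^{-j}.\tag{13}$$

Fix $j$. Rotating a good pair about its midpoint keeps both centers in their square and preserves the collection of good squares at level $j$. Condition on the indices, midpoints and distances of these pairs, and on all the other centers. The $q_j$ angles are then uniform on $(0,2\pi)^{q_j}$. Adding $\pi$ to an angle exchanges the two centers, so the conditional law is invariant under a subgroup of order $2^{q_j}$.

Write $\nabla_S$ for the gradient in the blocks indexed by $S$. The gradient of $f^\sigma$ in the angles has norm at most $2^{-j}|\nabla_{S_j}f^\sigma|$. Thus (11)–(13) imply, as $t\to0$,
$$\int_W\sum_\sigma|\nabla_{S_j(u)}f^\sigma(u)|\,du\ge c\,2^jE\sqrt{q_j}-o(1)\ge cK-o(1).$$
Since the sets $S_j(u)$ are disjoint,
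$$\sum_{j\in\mathcal J}|\nabla_{S_j(u)}f^\sigma(u)|\le\sqrt{|\mathcal J|}\,|\nabla f^\sigma(u)|.$$
Summing over $j$ and using (11) gives $A(C)\ge cK\sqrt{|\mathcal J|}\ge cK\sqrt{\ln K}$. **(End of Proof)**

### Proof of Theorem 6

We keep the preceding notation and may assume $A(C)<\infty$. Up to a null set, $\{F(b_k)<F(b_l)\}$ is a union of cells, so it has finite perimeter. Its normal vanishes outside blocks $k$ and $l$.

The set $C$ is an intersection of such sets. Almost everywhere on its reduced boundary, its normal is the normal of one of them (Maggi, 2012, Theorem 16.3). Hence the norms of its $K$ blocks sum to at most $\sqrt2$. Convolution does not increase the variation in any block, so
$$\int_W\sum_\sigma\sum_k|\nabla_{\{k\}}f^\sigma|\le2\sqrt2\,A(C).\tag{14}$$

Divide $[0,1]^M$ into $L^M$ cubes, where $L=\lfloor(K/2)^{1/M}\rfloor$. For a cube $Q$, let $S_Q$ be the set of indices of its centers. The size of $S_Q$ is binomial with mean at least two, so $P(|S_Q|\ge2)\ge c$.

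Condition on $S_Q$ and on the remaining centers, and apply (12) with $m=|S_Q|!$. This gives
$$\int_W\sum_\sigma|\nabla_{S_Q}f^\sigma|\ge cL-o(1).$$
Since $\sum_Q|\nabla_{S_Q}f^\sigma|\le\sum_k|\nabla_{\{k\}}f^\sigma|$, summing over $Q$ and using (14) yields $A(C)\ge cL^{M+1}\ge c_MK^{1+1/M}$. **(End of Proof)**

### Proof of Corollary 7

Take a grid in $W$ of mesh $s/\sqrt n$, and compare $p(X^n,Y^n|w)$ with the uniform mixture over the grid. The divergence from the nearest grid point is $O(1)$. Therefore, for every prior on $W$, whether $s$ is fixed or $s=n^{-\gamma}$,
$$I(w;X^n,Y^n)\le d\ln(2+\sqrt n/s)+O(1)=O(\ln n).\tag{15}$$

Let $R=as\sqrt{\ln n}$, and let $B$ be the indicator that two centers are within distance $4R$. Then $P(B=1)=O(R^M)$, and
$$I(w;\Pi|X^n)\le H(B)+P(B=1)\,I(w;X^n,Y^n|B=1)+H(\Pi|X^n,B=0).$$
By (15), the first two terms are $O(R^M\ln n)$. This is $o(t_n)$ because $\gamma(M-1)>1/2$.

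Except with probability $O(n^{1-a^2/4})$, every observation is within $R$ of its center. When this holds and $B=0$, joining observations at distance at most $2R$ recovers $\Pi$. There are at most $K^n$ partitions, so Fano's inequality makes the last term $o(t_n)$ for a sufficiently large constant $a$.

The corollary now follows from (1) and Theorem 4. **(End of Proof)**

### Proof of Theorem 8

Constants may depend on $K$, $M$ and $s$. Choose independently:

- a uniform orthonormal pair $(e,e')$ in $\mathbb R^M$;
- a uniform radius $\rho\in[\rho_0,2\rho_0]$;
- points $m,b_3,\dots,b_K$, uniform in small disjoint closed balls inside $(0,1)^M$.

Define $u(\theta)$ by $b_{1,2}=m\pm\rho(e\cos\theta+e'\sin\theta)$. For small $\rho_0$, this is a stationary path in a compact set of configurations with distinct centers. The law of $u(\theta)$ has a bounded density on $W$.

The configuration $u(\pi)$ is $u(0)$ with two centers exchanged, so $\ell(u(\pi))\ne\ell(u(0))$ almost surely. Put $T=\lceil\sqrt n\rceil$, $u=u(0)$ and $u'=u(\pi/T)$. Stationarity and a union bound give
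$$P(\ell(u)\ne\ell(u'))\ge1/T.\tag{16}$$

Let $w=\ell(u)u$ and $w'=\ell(u')u'$. Let $\mathcal E_i(w)$ be the error of the given method for label $i$. Pinsker's inequality and the triangle inequality yield
$$\mathcal E_i(w)+\mathcal E_i(w')\ge\tfrac14\,\Delta(w,w')\int\min\{p(X^{n-1}|w),p(X^{n-1}|w')\}\,dX^{n-1},$$
where
$$\Delta(w,w')=\int\min\{p(x|w),p(x|w')\}\Big(\sum_y|p(y|x,w)-p(y|x,w')|\Big)^2dx.$$

The divergence between the two laws of $X^{n-1}$ is at most $n|u-u'|^2/(2Ks^2)=O(1)$. By the Bretagnolle–Huber inequality $\int\min\{p,q\}\ge\frac12e^{-\mathrm{KL}(p\|q)}$, their overlap is bounded below.

On the event in (16), $w'$ is within $O(n^{-1/2})$ of $\sigma w$ for some $\sigma\ne\rm id$. The function $\Delta$ is continuous, and $\Delta(w,\sigma w)>0$ when the centers are distinct. By compactness, $\mathcal E_i(w)+\mathcal E_i(w')\ge c$ on this event for all large $n$.

Take expectations, and use (16) and the bounded densities of $u$ and $u'$. We obtain $\bar{\mathcal E}_i\ge c/\sqrt n$ for every $i$, uniformly over conventions and methods.

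Averaging over $i$ proves the bound for Type II. A Type-III method estimates $y_{n+1}$ from $X^{n+1}$, so the same bound applies to it. For a method of product form, the errors of Types I and II coincide. Finally, (15) gives the stated bound for the Bayes method. **(End of Proof)**

## References

- Alon, N., and Klartag, B. (2009). Economical toric spines via Cheeger's inequality. *J. Topol. Anal.* 1.
- Ambrosio, L., Fusco, N., and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems.* Oxford University Press.
- Bakry, D., and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123.
- Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.* 25.
- Braverman, M., and Minzer, D. (2021). Optimal tiling of the Euclidean space using permutation-symmetric bodies. *Proc. CCC.*
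- Choe, J. (1989). On the existence and regularity of fundamental domains with least boundary area. *J. Differential Geom.* 29.
- Dym, N., Lawrence, H., and Siegel, J. W. (2024). Equivariant frames and the impossibility of continuous canonicalization. *Proc. ICML.* arXiv:2402.16077.
- Jasra, A., Holmes, C. C., and Stephens, D. A. (2005). Markov chain Monte Carlo methods and the label switching problem in Bayesian mixture modeling. *Statist. Sci.* 20.
- Kindler, G., O'Donnell, R., Rao, A., and Wigderson, A. (2008). Spherical cubes and rounding in high dimensions. *Proc. FOCS.*
- Ledoux, M. (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.* 118.
- Maggi, F. (2012). *Sets of Finite Perimeter and Geometric Variational Problems.* Cambridge University Press.
- Miranda, M., Pallara, D., Paronetto, F., and Preunkert, M. (2007). Short-time heat flow and functions of bounded variation in $\mathbb R^N$. *Ann. Fac. Sci. Toulouse Math.* 16.
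- Modica, L. (1987). The gradient theory of phase transitions and the minimal interface criterion. *Arch. Rational Mech. Anal.* 98.
- Richardson, S., and Green, P. J. (1997). On Bayesian analysis of mixtures with an unknown number of components. *J. R. Stat. Soc. B* 59.
- Stephens, M. (2000). Dealing with label switching in mixture models. *J. R. Stat. Soc. B* 62.
- Yamazaki, K. (2014). Asymptotic accuracy of distribution-based estimation for latent variables. *J. Mach. Learn. Res.* 15. arXiv:1204.2069.
- Yamazaki, K. (2014b). Asymptotic accuracy of Bayesian estimation for a single latent variable. arXiv:1408.5661.
- Yamazaki, K. (2016). Asymptotic accuracy of Bayes estimation for latent variables with redundancy. *Mach. Learn.* 102. arXiv:1205.3234.
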